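# Limits of Topology Learning in Sampled Radial Dynamical Systems with Latent Nodes

Claude

*Autonomous unpublished manuscript*

*Abstract*— Talukdar, Deka, Chertkov and Salapaka recover the tree of a linear network driven by unknown colored noise, provided that latent nodes are at least four hops from each other and three hops from every leaf. Their guarantee concerns a discretized model. We determine how far it extends to actual samples of the continuous time network, taken with period $h$. We construct two radial swing networks that meet both hop conditions and that, for every $h$ and suitable forcings, produce identically distributed samples. The obstruction is measured by $\kappa$, the largest ratio between the forcing spectra of two nodes at the same frequency. Our examples have $\kappa=O(h^{-4})$ as $h\to0$, and this order is optimal. For swing networks with coefficients in a known range, we recover the tree from the sampled spectrum whenever $\kappa h^4$ is below a constant independent of the network size, no two latent nodes are adjacent, and no leaf is latent. No bandwidth assumption is needed. Further examples show that if adjacent latent nodes, a latent leaf, or zero inertia is allowed, then no sampling rate suffices in the worst case, even with bounded $\kappa$.

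## I. INTRODUCTION

Power grids and thermal networks evolve in continuous time and are recorded at discrete instants. Passive topology learning asks for the interconnection graph given only these records. The disturbances that drive the network are not measured, so it is desirable to assume nothing about their spectra.

Talukdar, Deka, Chertkov and Salapaka [1] treat this problem for radial networks with latent nodes. They recover the tree from the inverse power spectral density (PSD) under two *hop conditions*: latent nodes are at least four hops from each other, and at least three hops from every leaf. They leave the relaxation of these conditions as future work. The four hop separation reappears for cyclostationary inputs in [3], and a three hop separation is used with corrupted data in [4]. Matrix decomposition handles latent nodes in more general discrete time networks [5]. For a static grid model with known impedances, non-adjacent latent nodes of degree at least three can be located [6].

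The analysis in [1] begins by replacing the differential equation with a difference equation on the same graph, with uncorrelated inputs. The companion article [2] specifies the bilinear transform for this step. Samples of the true solution need not obey such an equation, because high frequencies alias onto low ones. Aliasing is a classical obstacle to identification [7], [8]. For fully observed systems with white or no forcing, it is overcome by a sampling rate that depends only on the spectrum of the dynamics [9], [10]. We are not aware of a corresponding theorem, positive or negative, for unknown colored forcing and latent nodes.

In this article we give both. Let $h\le 1$ be the sampling period. Let the *imbalance* $\kappa$ be the largest ratio between two nodal forcing spectra at the same frequency.

1. **No sampling rate suffices.** Take a radial swing network that is a path or has a uniform damping ratio. Suppose it has a leaf whose neighbor has degree two, and that one inequality between the adjacent coefficients holds. Then a forcing with $\kappa=O(h^{-4})$ makes it impossible to tell that leaf from the node two hops away (Theorem 3.1). This happens under the hop conditions of [1], and the two candidate trees may share only two edges.
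2. **The order $h^{-4}$ is exact.** Consider swing networks with coefficients in a known range, with non-adjacent latent nodes and observed leaves. The sampled spectrum determines the tree when $\kappa h^4$ is below a constant (Theorem 4.1). Thus the hop conditions $(4,3)$ can be lowered to $(2,1)$, and the required sampling rate is of order $\kappa^{1/4}$, whatever the bandwidth of the forcing.
3. **The other hypotheses are needed.** Neither hop condition can be lowered further, even if $\kappa$ is arbitrarily close to one (Corollary 3.1). For first order networks, recovery can fail at every rate with all nodes observed and $\kappa\le 8$ (Theorem 3.3).

The closest precedent for the positive result is due to Tyloo, Delabays and Jacquod [11]. They observe that, in first order networks with identically distributed Ornstein–Uhlenbeck forcing of short correlation time, velocity correlations are graded by hop distance. We use the same kind of grading, for unknown and unequal spectra and after aliasing. The lower bounds use the classical fact, going back to Boas [13], that rapidly growing sequences are moment sequences. We prove the version that we need.

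Section II sets up the model. Section III contains the lower bounds and Section IV the matching algorithm. Section V combines them, and Section VI concludes.

## II. PRELIMINARIES

Consider, for $i\in\mathcal V=\{1,\dots,n\}$ with $n\ge2$, the system

$$m_i\ddot x_i+d_i\dot x_i=\sum_{j\ne i}b_{ij}(x_j-x_i)+p_i(t). \tag{1}$$

Here $d_i>0$ and $b_{ij}=b_{ji}\ge0$. The pairs with $b_{ij}>0$ form a tree $\mathcal T$, and $\operatorname{dist}$ denotes hop distance in $\mathcal T$. We call (1) a *swing network* if all $m_i>0$, and a *first order network* if all $m_i=0$. Both are instances of the model in [1]. The nodes in $\mathcal V_o$ are observed and the others are latent. The task is to find $\mathcal T$, up to the names of the latent nodes.

Let $M=\operatorname{diag}(m_i)$, $A=(b_{ij})$ with zero diagonal, and let $S(s)$ be diagonal with entries $S_i(s)=m_is^2+d_is+\sum_jb_{ij}$. Put

$$L=S-A,\qquad \chi=\det L,\qquad G=L^{-1}=Q/\chi ,$$

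where the adjugate $Q(s)$ is a symmetric polynomial matrix. Inside frequency integrals, these are evaluated at $s=\iota\omega$. Since $d_i>0$, we have $\chi(\iota\omega)\neq0$ for real $\omega\ne0$.

The forcings $p_i$ are zero mean, wide sense stationary and mutually uncorrelated. Their PSDs $\varphi_i$ are integrable and positive almost everywhere, with $E[p_i(t)p_i(0)]=\int\varphi_i(\omega)e^{\iota\omega t}d\omega$. The state is stationary with PSD

$$\Phi=G\operatorname{diag}(\varphi_i)\,G^*, \tag{2}$$

which we assume integrable. The sequence $x(kh)$ then has PSD

$$\Phi^h(\theta)=\frac1h\sum_{k\in\mathbb Z}\Phi\Big(\frac{\theta+2\pi k}{h}\Big),\qquad |\theta|\le\pi. \tag{3}$$

*Definition 1:* (Imbalance) The imbalance of a forcing is the least $\kappa\in[1,\infty]$ such that $\varphi_i\le\kappa\varphi_j$ almost everywhere, for all $i,j\in\mathcal V$.

*Definition 2:* (Confusable Networks) Two networks with the same observed nodes are $(h,\kappa)$-confusable if each admits independent Gaussian forcings, of imbalance at most $\kappa$, with the following property. For every set of sampling times at least $h$ apart, the observed samples of the two networks have the same joint law.

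No estimator can distinguish confusable networks, even from an infinite record.

*Definition 3:* (Bounded Network) For $B\ge1$, a swing network is $B$-bounded if $1/B\le m_i\le B$, $d_i\le B$ and $\sum_jb_{ij}\le B$ at every node, and $b_{ij}\ge1/B$ on every edge.

For large $|s|$ we have the expansion over walks

$$G=\sum_{k\ge0}(S^{-1}A)^kS^{-1}. \tag{4}$$

In a swing network, the shortest walk from $i$ to $j$ dominates as $s\to\infty$. Hence

$$Q_{ij}(s)=\det M\,\frac{\prod b_{kl}}{\prod m_k}\;s^{2(n-1-\operatorname{dist}(i,j))}+\text{lower order terms}, \tag{5}$$

where the products run over the edges and the nodes of the path from $i$ to $j$.

## III. LIMITS OF TOPOLOGY LEARNING FROM SAMPLES

We first build forcings for which the samples are independent. It then suffices to match one covariance matrix, which is a finite moment problem.

### A. Forcings with Short Memory

Let

$$f(\omega)=\frac{\omega-\sin\omega}{\omega^3}=\frac14\int_{-1}^1(1-|t|)^2e^{\iota\omega t}dt .$$

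This function is even, positive and $O(\omega^{-2})$. Fix an integer $r\ge2n+1$, and put $\psi(\omega)=f(\omega/r)^r$ and $\psi_\lambda(\omega)=\lambda^{-1}\psi(\omega/\lambda)$. The Fourier transform of $\psi_\lambda$ is supported in $[-1/\lambda,1/\lambda]$. For $0\le k<r$,

$$\int\psi_\lambda(\omega)\,\omega^{2k}d\omega=c_k\lambda^{2k},\qquad 0<c_k<\infty. \tag{6}$$

Let $\mathcal W_h$ be the set of finite positive combinations of the functions $\psi_\lambda$ with $\lambda\ge1/h$.

*Lemma 3.1:* Let $w_1,\dots,w_n\in\mathcal W_h$. Drive (1) with independent Gaussian forcings with PSDs $\varphi_i=|\chi|^2w_i$. Then samples of $x$ taken at least $h$ apart are independent, with law $\mathcal N(0,\Sigma)$, where

$$\Sigma_{uv}=\sum_i\int w_i\,Q_{ui}\overline{Q_{vi}}\,d\omega. \tag{7}$$

Moreover, $\varphi_i/\varphi_j=w_i/w_j$ for $\omega\neq0$.

*Proof:* By (2), $\Phi=Q\operatorname{diag}(w_i)Q^*$. The choice of $r$ makes $\Phi$ and the $\varphi_i$ integrable. Each entry of $\Phi$ is a sum of terms of the form (polynomial)$\,\times\,w_i$. Its Fourier transform is therefore continuous and supported in $[-h,h]$, so it vanishes for $|t|\ge h$. Jointly Gaussian uncorrelated vectors are independent. ∎

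Since the $w_i$ are even, only the even part of each polynomial in (7) matters. From now on we replace such integrands by their even parts. These are real polynomials in $\omega^2$, and their *order* is their degree in $\omega^2$. If two real polynomials in $s$ have leading terms $\alpha s^{2a}$ and $\beta s^{2b}$, then the product of the first with the conjugate of the second has leading term $\alpha\beta(-\omega^2)^{a+b}$.

The next lemma lets us adjust the moments of $w_i$ one at a time.

*Lemma 3.2:* Let $N<r$, and let $g:\{0,\dots,N\}\to\mathbb R$ be strictly increasing and strictly convex. For $R>1$ and $\Lambda\ge1$, put $T_k=\Lambda^kR^{g(k)}$. There are numbers $\sigma_j>0$ and functions $e_0,\dots,e_N$ with the following properties.

1) Each $e_j$ is a positive multiple of $\psi_{\lambda_j}$, where $\lambda_j^2=\Lambda R^{\sigma_j}$.
2) For fixed $R$, the moment $\int e_j\omega^{2k}d\omega$ is a constant times $\Lambda^k$.
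3) Let $P$ be a fixed polynomial of order at most $k\le N$, and let $a$ be its coefficient of $\omega^{2k}$. Then $T_k^{-1}\int e_jP\,d\omega\to a\,\delta_{jk}$ as $R\to\infty$, uniformly in $\Lambda\geq 1$.

*Proof:* By the hypotheses on $g$, there is $\sigma_j>0$ with $g(k)>g(j)+(k-j)\sigma_j$ for all $k\ne j$. Put $e_j=c_j^{-1}R^{g(j)-j\sigma_j}\psi_{\lambda_j}$. By (6),

$$T_k^{-1}\int e_j\,\omega^{2k}d\omega=\frac{c_k}{c_j}R^{g(j)+(k-j)\sigma_j-g(k)} .$$

The right side does not depend on $\Lambda$ and tends to $\delta_{jk}$. Lower order terms of $P$ are negligible, because $T_{k'}/T_k\le R^{g(k')-g(k)}\to0$ for $k'<k$. ∎

We will also use

$$\zeta_\nu=\psi_\nu/(c_N\nu^{2N}). \tag{8}$$

Its moment of order $N$ equals one, and its lower moments tend to zero as $\nu\to\infty$.

Finally, we use the stability of linear systems. Suppose that the coefficients of a linear system converge, that the limiting matrix has full row rank, and that $\theta$ solves the limiting system. Then the perturbed systems eventually have exact solutions, and these can be chosen to converge to $\theta$.

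### B. Exchanging a Leaf with an Interior Node

*Theorem 3.1:* Consider a swing network with $n\ge4$. Let node 1 be a leaf, and let its neighbor 2 have exactly one other neighbor, node 3. Suppose that nodes 1 and 3 are observed, that

$$b_{23}/m_3>b_{12}/m_1, \tag{9}$$

and that either $\mathcal T$ is a path or $d_i/m_i$ is the same at all nodes. Then there is a constant $C_0$, depending only on the network, with the following property. For every $h\in(0,1]$, the network is $(h,C_0h^{-4})$-confusable with the network obtained by exchanging the labels 1 and 3.

The two topologies differ, since node 1 is a leaf in only one of them. No condition is placed on which other nodes are observed.

*Proof:* By Lemma 3.1, it suffices to find $w_i\in\mathcal W_h$, with $w_i\le C_0h^{-4}w_j$ for all $i,j$, such that

$$\Sigma_{3v}=\Sigma_{1v}\quad(v\ne1,3),\qquad\Sigma_{33}=\Sigma_{11}. \tag{10}$$

Indeed, $\Sigma$ is then invariant under the exchange, and we give the relabeled network the relabeled forcing. We look for $w_i=m_iw_0+u_i$, with $u_i=0$ for $i\ge4$. Put $N=2n-2$ and $I=\{n-1,\dots,2n-5\}\cup\{2n-3\}$.

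**Step 1: reduction to one equation for each $k\in I$.** We claim that the first group of equalities in (10) follows from equations

$$\int\big(w_0P_{k,0}+u_1P_{k,1}+u_2P_{k,2}+u_3P_{k,3}\big)d\omega=0,\qquad k\in I, \tag{11}$$

whose polynomials depend only on the network and satisfy:

(a) $P_{k,1}$ and $P_{k,2}$ have order $k$, with leading coefficients $-\alpha_k<0$ and $\beta_k>0$;

(b) $P_{k,0}$ and $P_{k,3}$ have order at most $\min(k+2,N-1)$.

Let $Y_i=Q_{3i}-Q_{1i}$, so that

$$\Sigma_{3v}-\Sigma_{1v}=\sum_i\int w_i\,Q_{vi}\overline{Y_i}\,d\omega. \tag{12}$$

By (5), $Y_1$ has degree $2(n-1)$ in $s$ and a negative leading coefficient. By (5) and (9), $Y_2$ has degree $2(n-2)$ and leading coefficient

$$\frac{\det M}{m_2}\Big(\frac{b_{23}}{m_3}-\frac{b_{12}}{m_1}\Big)>0 .$$

Below, the equation with index $k$ is multiplied by $(-1)^k$ to obtain the signs in (a).

For $v=2$, every term of (12) has order at most $2n-3$, and the terms $i=1,2$ have exactly this order. This gives the equation with $k=2n-3$.

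Suppose $\mathcal T$ is the path $1-2-\dots-n$. For $v\ge4$, the terms $i=1,2$ of (12) have order $k=2n-1-v$. Every term has order at most $N-\operatorname{dist}(3,v)=k+2$. This gives the remaining equations.

Suppose instead that $d_i=\gamma m_i$ for all $i$. Then $L=Mz+K$, where $z=s^2+\gamma s$ and $K$ is the weighted Laplacian. Regard $Q$, $\chi$ and $Y_i$ as polynomials in $z$. For $v\ge4$, rows 1 and 2 of the identity $LQ=\chi\,\mathrm{Id}$ give $Q_{iv}=\rho_iQ_{1v}$ for $i=1,2,3$, where

$$\rho_1=1,\qquad\rho_2=\frac{m_1z+b_{12}}{b_{12}},\qquad\rho_3=\frac{(m_2z+b_{12}+b_{23})\rho_2-b_{12}}{b_{23}}.$$

The resolvent identity $G(z)-G(\bar z)=(\bar z-z)G(z)MG(\bar z)$ gives

$$Q(z)MQ(\bar z)=\frac{Q(z)\chi(\bar z)-Q(\bar z)\chi(z)}{\bar z-z}.$$

Hence, with $\rho=\rho_3-1$, the expression (12) equals $\mathcal D(Q_{1v})$, where

$$\mathcal D(q)=\int\Big[w_0\,\frac{(\rho q)(z)\chi(\bar z)-(\rho q)(\bar z)\chi(z)}{\bar z-z}+\sum_{i=1}^3u_i\,\rho_i(z)q(z)Y_i(\bar z)\Big]d\omega .$$

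The functional $\mathcal D$ is linear in $q$ and does not depend on $v$. As $\operatorname{dist}(1,v)\ge3$, the polynomial $Q_{1v}$ has degree at most $n-4$ in $z$. So it suffices to impose $\mathcal D(z^j)=0$ for $0\le j\le n-4$.

Put $k=n-1+j$. In $\mathcal D(z^j)$, the polynomials multiplying $u_1$ and $u_2$ have order $k$, with the signs of the leading coefficients of $Y_1$ and $Y_2$ up to the factor $(-1)^k$. Those multiplying $w_0$ and $u_3$ have total degree at most $k+2$ in $(z,\bar z)$. This proves the claim.

**Step 2: solving (11).** Apply Lemma 3.2 with $g(k)=k^2$ and $\Lambda=h^{-2}$, so that all $e_j\in\mathcal W_h$. Let $U=\sum_{j\in I}e_j$, and take

$$u_1=\sum_{j\in I}\theta_je_j,\qquad u_2=U,\qquad u_3=0,\qquad w_0=\varepsilon\Lambda^{-2}U .$$

Divide equation $k$ by $T_k$. First let $\varepsilon=0$. By (a) and Lemma 3.2, the resulting square system for $\theta$ converges to $\alpha_k\theta_k=\beta_k$ as $R\to\infty$, uniformly in $\Lambda$. Fix $R$ so large that, for all $\Lambda\ge1$, the inverse of its matrix is uniformly bounded and $\theta_k$ is within a factor 2 of $\beta_k/\alpha_k$.

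By (b) and part 2 of Lemma 3.2, the term in $w_0$ changes the normalized equation $k$ by

$$O(\varepsilon\Lambda^{-2}\Lambda^{k+2}/\Lambda^k)=O(\varepsilon),$$

uniformly in $\Lambda$. This is the step that produces the exponent four. Fix $\varepsilon>0$, independently of $h$, so that the solution $\theta_k$ stays within a factor 3 of $\beta_k/\alpha_k$.

**Step 3: equalizing the two variances.** Now fix $h$. Add $t_i\zeta_\nu$ to $w_i$, where

$$t_1=m_1^2t,\qquad t_3=m_3^2t+\tau,\qquad t_i=m_it\quad(i\ne1,3).$$

This preserves the form $w_i=m_iw_0+u_i$ with $u_i=0$ for $i\geq4$. We regard (11), together with $\Sigma_{33}=\Sigma_{11}$, as a square linear system in $(\theta,\tau)$, and let $\nu\to\infty$.

All polynomials in (11) have order less than $N$, so in the limit (11) is unchanged. By (5) and (7), $\Sigma_{ii}$ increases in the limit by $(\det M/m_i)^2t_i$. Hence $\Sigma_{33}-\Sigma_{11}$ changes by $(\det M/m_3)^2\tau$.

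The limiting system is therefore block triangular and nonsingular, and its solution does not depend on $t$. Choose $t$ so large that $|\tau|<m_3^2t/2$ for this solution. For large $\nu\ge1/h$, the exact solution satisfies the same inequality, and has $\theta_k$ within a factor 4 of $\beta_k/\alpha_k$.

All $w_i$ now lie in $\mathcal W_h$, and (10) holds. For constants $c,c'>0$ that do not depend on $h$,

$$c\,(\Lambda^{-2}U+t\zeta_\nu)\le w_i\le c'(U+t\zeta_\nu).$$

The imbalance is thus at most $(c'/c)\Lambda^2=(c'/c)h^{-4}$. ∎

### C. Adjacent Latent Nodes and Latent Leaves

A *unit path* is a swing network on a path with $m_i=d_i=1$ and all edge weights equal to one. We show that, in the worst case, samples of a unit path reveal no more than the order and the parity of the distances between sensors.

*Theorem 3.2:* Consider two unit paths with the same set of at least two observed nodes, with distance functions $\operatorname{dist}$ and $\operatorname{dist}'$. Suppose that $\operatorname{dist}'(u,v)=F(\operatorname{dist}(u,v))$ for all observed $u,v$, where $F$ is strictly increasing and preserves parity on the distances that occur. Then the two paths are $(h,\kappa)$-confusable for every $h>0$ and every $\kappa>1$.

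*Proof:* Consider first a single unit path $1-2-\dots-n$, and let $N=2n-2$. Let $y:\{0,\dots,N\}\to\mathbb R$ be strictly increasing and strictly concave. We claim that for all large $R$ there are $w_i\in\mathcal W_h$, with imbalance tending to one as $R\to\infty$, such that

$$\Sigma_{uv}=(-1)^{|u-v|}R^{-y(|u-v|)}\qquad\text{for all }u,v. \tag{13}$$

Apply Lemma 3.2 with $\Lambda=1$ and $g(k)=-y(N-k)$. For large $R$, all $e_j\in\mathcal W_h$. Put $w_i=\sum_{\ell=0}^N\theta_{i,\ell}\,e_{N-\ell}$.

Let $u\le v$ and $\ell=v-u$. By (5), the polynomial $Q_{ui}\overline{Q_{vi}}$ has leading term $(-1)^\ell\omega^{2(N-\ell)}$ if $u\le i\le v$, and has lower order otherwise. Multiply (13) by $(-1)^\ell R^{y(\ell)}$. As $R\to\infty$, this linear system converges to

$$\sum_{i=u}^{u+\ell}\theta_{i,\ell}=1,\qquad 1\le u\le u+\ell\le n .$$

For each $\ell$, the rows are indicators of intervals with distinct left endpoints. The limiting system thus has full row rank. It is solved by $\theta_{i,\ell}=1/(\ell+1)$, so (13) has exact solutions converging to these values. The values are positive and do not depend on $i$, which proves the claim.

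Now let $0=\ell_0<\dots<\ell_p$ be the distances between observed nodes in the first path, and let $\ell_j'=F(\ell_j)$. It remains to find functions $y,y'$ as above, one for each path, with $y(\ell_j)=y'(\ell'_j)$ for all $j$.

Let $H$ exceed the number of nodes of both paths. Give both functions the value $\sum_{i=1}^jH^{-i}$ at their $j$th knot. The linear interpolants have positive, strictly decreasing slopes. Extend each to the end of its domain by one more piece of smaller positive slope. On every piece, add a small concave quadratic that vanishes at its endpoints. The resulting functions are strictly increasing and strictly concave.

Use (13) for both paths with the same large $R$. Since $F$ preserves parity, the observed covariance matrices coincide. Lemma 3.1 completes the proof. ∎

*Corollary 3.1:* For every $h>0$ and $\kappa>1$, the following pairs of unit paths are $(h,\kappa)$-confusable.

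1) A fully observed path, and the path obtained by inserting two latent nodes in each of its edges.
2) For any $q\ge2$, the two paths that have $q$ observed nodes at each end and, respectively, $q-1$ and $q+1$ latent nodes in between. In both, every latent node is at least $q$ hops from every leaf.
3) A fully observed path, and the same path extended by one latent leaf.

*Proof:* In 1), take $F(\ell)=3\ell$. In 2), distances within one end are less than $q$, and distances between the ends are at least $q$. Let $F$ fix the former and add two to the latter. In 3), take $F(\ell)=\ell$. ∎

By 2), keeping latent nodes far from the leaves does not compensate for letting them be adjacent. By 3), keeping them far from each other does not compensate for a latent leaf.

### D. Networks without Inertia

*Theorem 3.3:* For $n\ge3$, consider the fully observed first order star with hub 1, $d_i=1$, $b_{12}=2$, and $b_{1v}=1$ for $v\ge3$. For every $h>0$, it is $(h,n+5)$-confusable with the star obtained by exchanging the labels 1 and 2.

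*Proof:* We take $w_3=\dots=w_n$. By symmetry, $\Sigma$ is then invariant under the exchange as soon as $\Sigma_{23}=\Sigma_{13}$ and $\Sigma_{22}=\Sigma_{11}$.

Here $L=s\,\mathrm{Id}+K$, with $K$ the weighted Laplacian. Therefore

$$GG^*=(\omega^2\mathrm{Id}+K^2)^{-1}=\omega^{-2}\mathrm{Id}-\omega^{-4}K^2+O(\omega^{-6}).$$

We have $(K^2)_{23}=2$ and $(K^2)_{13}=-(n+1)$. So $(QQ^*)_{23}-(QQ^*)_{13}$ has leading term $-(n+3)\omega^{2n-4}$.

For forcing at the hub, $Q_{21}=2Q_{11}/(s+2)$ and $Q_{31}=Q_{11}/(s+1)$. Hence

$$\operatorname{Re}\big[(Q_{21}-Q_{11})\overline{Q_{31}}\big]=\frac{\omega^2|Q_{11}|^2}{(\omega^2+4)(\omega^2+1)},$$

which has leading term $\omega^{2n-4}$.

Take $w_1=(1+\theta)\psi_\lambda$, and $w_i=\psi_\lambda$ for $i\ge2$. After division by $c_{n-2}\lambda^{2n-4}$, the equation $\Sigma_{23}=\Sigma_{13}$ converges to $\theta=n+3$ as $\lambda\to\infty$. Fix $\lambda\ge1/h$ so large that it has a unique solution, lying in $(0,n+4)$.

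Now use (8) with $N=n-1$. Add $t\zeta_\nu$ to every $w_i$, and a further $\tau\zeta_\nu$ to $w_2$. The entries $Q_{ii}$ are monic of degree $n-1$, and all other entries of $Q$ have lower degree. In the limit $\nu\to\infty$, the off-diagonal entries of $\Sigma$ are therefore unchanged, while $\Sigma_{22}-\Sigma_{11}$ increases by $\tau$.

As in Step 3 above, the limiting system for $(\theta,\tau)$ is nonsingular and does not involve $t$. Choosing $t$ large and then $\nu$ large gives an exact solution with $0<\theta<n+4$ and $|\tau|<t/2$. Its imbalance is at most $n+5$. ∎

*Remark 1:* The three theorems survive a common anti-aliasing filter $W(s)$ at the sensors, provided that it is stable, rational and has no zeros on the imaginary axis. Divide every $\varphi_i$ by $|W(\iota\omega)|^2$, and increase $r$ by the relative degree of $W$ to keep it integrable. The imbalance is unchanged, and the filtered state has the PSD used above. The theorems also cover irregular sampling with gaps of at least $h$. They do not cover Poisson sampling [12], whose gaps can be arbitrarily short.

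*Remark 2:* The networks in these theorems are fixed, but the forcings depend on $h$ and extend beyond the Nyquist frequency. The examples therefore do not apply when the forcing is known to be band-limited below that frequency. Nor do they contradict [1], whose statements concern the discretized model. Wide bandwidth alone is not the obstruction, as we show next.

## IV. EXACT TOPOLOGY RECOVERY FROM THE ALIASED PSD

In this section the network is a $B$-bounded swing network, and the forcing need not be Gaussian. We make two assumptions.

**Assumption 1:** No two latent nodes are adjacent.

**Assumption 2:** Every leaf is observed.

We use only the upper half of the sampled band. Let $\Omega=\{\omega:\cos(\omega h)\le0\}$. By (3),

$$C_{uv}:=\int_{\pi/2\le|\theta|\le\pi}\Phi^h_{uv}(\theta)\,d\theta=\int_\Omega\Phi_{uv}(\omega)\,d\omega. \tag{14}$$

This number is real, and it is available from the data when $u$ and $v$ are observed. Every frequency that contributes to it, aliased or not, satisfies $|\omega|\ge1/h$.

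Define

$$J_i(\ell)=\int_\Omega\varphi_i(\omega)\,\omega^{-2\ell-4}d\omega,\qquad J(\ell)=\max_{i\in\mathcal V}J_i(\ell).$$

These unknown numbers are finite and positive. If the imbalance is at most $\kappa$, they satisfy

$$J_i(\ell+1)\le h^2J_i(\ell),\qquad J(\ell)\le\kappa J_i(\ell). \tag{15}$$

Put $\Gamma=2^{11}B^{12}$. We make no attempt to optimize this constant.

*Lemma 4.1:* Suppose that $\kappa h^4\le\Gamma^{-4}$. The following assertions hold.

1) If $\operatorname{dist}(u,v)\ge\ell$ and $\ell\le5$, then $|C_{uv}|\le\Gamma J(\ell)$.
2) If $\operatorname{dist}(u,v)=\ell\le3$, then $(-1)^\ell C_{uv}\ge J_i(\ell)/\Gamma$ for every node $i$ on the path from $u$ to $v$.

*Proof:* Since $\kappa\ge1$, we have $h\le1/\Gamma$. On $\Omega$, write $S_i=-m_i\omega^2(1+\eta_i)$. Then $|\eta_i|\le2B^2h\le1/20$, and hence

$$\omega^2/(2B)\le|S_i|\le2B\omega^2,\qquad|\arg(-S_i)|<\pi/15 .$$

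The row sums of $|S^{-1}A|$ are at most $2B^2h^2<1$, so (4) converges absolutely.

Substituting (4) in (2) gives the usual expansion over treks [14]. That is, $\Phi_{uv}$ is the sum, over all walks $u=i_0,\dots,i_k=v$ and all marked positions $0\le j\le k$, of

$$\varphi_{i_j}\prod_{a=1}^kb_{i_{a-1}i_a}\;\prod_{a=0}^jS_{i_a}^{-1}\;\prod_{a=j}^k\overline{S_{i_a}}^{\,-1}. \tag{16}$$

Over all walks of length $k$ starting at $u$, the products of edge weights sum to at most $B^k$. So the walks of length $k$ contribute at most $(k+1)B^k(2B)^{k+2}J(k)$ to $|C_{uv}|$. By (15), each such bound is at most half the preceding one. For $\ell\le5$, the walks of length at least $\ell$ therefore contribute at most

$$2(\ell+1)B^\ell(2B)^{\ell+2}J(\ell)\le\Gamma J(\ell). \tag{17}$$

This proves 1).

For 2), the only walk of length $\ell$ is the path itself. Each of its terms (16) contains $\ell+2\le5$ factors $S^{-1}$ or $\bar S^{-1}$. After multiplication by $(-1)^\ell$, each term thus has argument less than $\pi/3$ in absolute value, and its real part is at least half its modulus. Keeping only the term marked at $i$, the path contributes at least

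$$\tfrac12B^{-\ell}(2B)^{-\ell-2}J_i(\ell)\ge2J_i(\ell)/\Gamma$$

to $(-1)^\ell C_{uv}$.

A tree is bipartite, so every other walk from $u$ to $v$ has length at least $\ell+2$. By (17) and (15), these walks contribute at most

$$\Gamma J(\ell+2)\le\Gamma\kappa h^4J_i(\ell)\le J_i(\ell)/\Gamma$$

in absolute value. ∎

The sign of $C_{uv}$ separates distance $\ell$ from distance $\ell+1$. Magnitudes are needed only to separate $\ell$ from $\ell+2$, and this is what allows an imbalance of order $h^{-4}$. Algorithm 1 sets the threshold for this second comparison from the data. A maximum over an empty set is taken to be zero, and $[a]_+=\max(a,0)$.

---

**Algorithm 1** Topology Learning from the Aliased PSD

---

**Input:** $h$, $B$, and $C_{uv}$ for $u,v\in\mathcal V_o$
**Output:** a tree on $\mathcal V_o$ and latent nodes

1: $\mathcal U\leftarrow$ all pairs of distinct observed nodes
2: **for** $\ell=1,2$ **do**
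3: &emsp; $a_\ell\leftarrow\max_{uv\in\mathcal U}[(-1)^\ell C_{uv}]_+$, &ensp; $a'_\ell\leftarrow\max_{uv\in\mathcal U}[(-1)^{\ell+1}C_{uv}]_+$
4: &emsp; $\tau_\ell\leftarrow2\Gamma^2(h^4a_\ell+h^2a'_\ell)$
5: &emsp; $\mathcal E_\ell\leftarrow\{uv\in\mathcal U:(-1)^\ell C_{uv}>\tau_\ell\}$, &ensp; $\mathcal U\leftarrow\mathcal U\setminus\mathcal E_\ell$
6: **end for**
7: For each $uv\in\mathcal E_2$ with no common neighbor in $\mathcal E_1$, form the set $\{u,v\}\cup\{w:uw,vw\in\mathcal E_2\}$
8: Return the edges $\mathcal E_1$, together with one latent node for each distinct set in line 7, joined to the members of that set

---

*Theorem 4.1:* Consider a $B$-bounded swing network such that Assumptions 1 and 2 hold. If the forcing has imbalance at most $\kappa$ and $\kappa h^4\le\frac15\Gamma^{-4}$, then Algorithm 1 returns $\mathcal T$.

*Proof:* We show, for $\ell=1$ and then $\ell=2$, that $\mathcal E_\ell$ is the set of observed pairs at distance $\ell$. At the start of pass $\ell$, the set $\mathcal U$ consists of the observed pairs at distance at least $\ell$.

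*Pairs at distance $\ell$ are accepted.* By Lemma 4.1, $a_\ell\le\Gamma J(\ell)$. Pairs at distance $\ell$ have the wrong sign to contribute to $a'_\ell$, so $a_\ell'\le\Gamma J(\ell+1)\le\Gamma h^2J(\ell)$. Thus $\tau_\ell\le4\Gamma^3h^4J(\ell)$. A pair at distance $\ell$ satisfies

$$(-1)^\ell C_{uv}\ge\frac{J(\ell)}{\kappa\Gamma}>\tau_\ell .$$

*Pairs at distance $\ell+1$ are rejected.* For these, $(-1)^\ell C_{uv}<0$ by Lemma 4.1.

*More distant pairs are rejected.* Suppose that $\operatorname{dist}(u,v)\ge\ell+2$. Let $i$ attain the maximum in $J(\ell+2)$. We claim that $i$ lies on a path of length $\ell$ or $\ell+1$ with observed endpoints.

If $i$ is latent, it has at least two neighbors, all observed. This gives a path of length two, and $2\in\{\ell,\ell+1\}$.

If $i$ is observed, some node $j$ is at distance $\ell$ from it, because the diameter is at least $\ell+2\ge2\ell$. If $j$ is observed, we are done. Otherwise $j$ is not a leaf, and the path extends by one step to a neighbor of $j$, which is observed. This proves the claim.

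By Lemma 4.1 and (15), a path of length $\ell$ gives $J_i(\ell+2)\le h^4\Gamma a_\ell$, and a path of length $\ell+1$ gives $J_i(\ell+2)\le h^2\Gamma a'_\ell$. In either case,

$$|C_{uv}|\le\Gamma J_i(\ell+2)\le\tau_\ell/2<\tau_\ell .$$

It remains to place the latent nodes. A pair $uv\in\mathcal E_2$ has no common neighbor in $\mathcal E_1$ exactly when its midpoint is latent. In a tree, the nodes at distance two from both $u$ and $v$ are exactly the other neighbors of that midpoint. By Assumption 1, they are all observed. So line 7 lists neighborhoods of latent nodes, and by Assumption 2 every latent node occurs. Two distinct nodes of a tree share at most one neighbor, so distinct latent nodes give distinct sets. ∎

*Remark 3:* The algorithm runs in polynomial time, inverts no matrix and does not use $\kappa$. Every comparison in line 5 holds with strict inequality. Hence any consistent estimator of the numbers (14) gives a consistent estimator of the topology.

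## V. RESULTS

We now combine the two sides. Consider the path $1-2-\dots-7$ in which only node 4 is latent. This is the smallest network with a latent node that the hop conditions of [1] allow. Let $m_i=d_i=1$ and $b_{12}=1$, and give the other edges weight 2. The network is 4-bounded and satisfies (9). By Theorem 3.1, it is confusable with the path

$$3-2-1-4-5-6-7,$$

in which the latent node has a different neighbor. As (9) is a strict inequality, the same holds for all nearby values of the masses, dampings and edge weights.

*Corollary 5.1:* Fix $B\ge4$. Consider the $B$-bounded radial swing networks that satisfy Assumptions 1 and 2, or the subclass that satisfies the hop conditions of [1]. There are constants $0<c(B)<C_0$ such that, for all $h\in(0,1]$ and $\kappa\ge1$:

1) if $\kappa h^4\le c(B)$, the sampled PSD of the observed nodes determines the topology, for every network in the class and every forcing of imbalance at most $\kappa$;
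2) if $\kappa h^4\ge C_0$, the class contains two $(h,\kappa)$-confusable networks with different topologies.

*Proof:* Apply Theorem 4.1, and apply Theorem 3.1 to the example above. ∎

The failure can involve almost the whole tree. Attach $n-3$ further leaves to node 3 of the path $1-2-3$, and observe all nodes. Choose a uniform damping ratio and weights that satisfy (9). Exchanging the labels 1 and 3 preserves only two of the $n-1$ edges, so the two edge sets differ in $2(n-3)$ pairs. The error proportion used in [1] is the number of missed and false edges divided by $n-1$. For the forcings of Theorem 3.1, the triangle inequality shows that every estimator has expected error proportion at least $(n-3)/(n-1)$ on one of the two networks. This holds at every sampling rate and for every record length.

The table lists the effect of dropping one hypothesis of Theorem 4.1 while keeping the others.

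| Hypothesis dropped | Confusable pair, for every $h\le1$ | Imbalance used |
|---|---|---|
| $\kappa h^4$ small | the seven node paths above | $O(h^{-4})$ |
| latent nodes non-adjacent | Corollary 3.1, parts 1 and 2 | any $\kappa>1$ |
| leaves observed | Corollary 3.1, part 3 | any $\kappa>1$ |
| positive inertia | Theorem 3.3 with $n=3$ | at most $8$ |

## VI. CONCLUSION

With unrestricted colored forcing, no sampling rate guarantees recovery of a radial network, even under the hop conditions of [1]. For swing networks with bounded coefficients, the rate that is necessary and sufficient in the worst case is of order $\kappa^{1/4}$. At that rate it is enough that latent nodes be non-adjacent and leaves be observed, and neither requirement can be removed.

These statements concern classes of networks, so a particular network that violates a hypothesis may still be identifiable. We have not determined the best constants or the record length that Algorithm 1 needs. We have also not treated nodal dynamics of order three or more.

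## REFERENCES

[1] S. Talukdar, D. Deka, M. Chertkov and M. Salapaka, "Topology learning of radial dynamical systems with latent nodes," arXiv:1803.02793, 2018.

[2] S. Talukdar, D. Deka, H. Doddi, D. Materassi, M. Chertkov and M. V. Salapaka, "Physics informed topology learning in networks of linear dynamical systems," arXiv:1809.10535, 2018.

[3] H. Doddi, D. Deka and M. Salapaka, "Topology learning of unknown networked linear dynamical system excited by cyclostationary inputs," arXiv:2009.12667, 2020.

[4] V. R. Subramanian et al., "Topology learning in radial dynamical systems with unreliable data," arXiv:2009.13458, 2020.

[5] M. S. Veedu, H. Doddi and M. V. Salapaka, "Topology learning of linear dynamical systems with latent nodes using matrix decomposition," arXiv:1912.07152, 2019.

[6] D. Deka, M. Chertkov and S. Backhaus, "Joint estimation of topology and injection statistics in distribution grids with missing nodes," arXiv:1804.04742, 2018.

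[7] P. C. B. Phillips, "The problem of identification in finite parameter continuous time models," *Journal of Econometrics*, vol. 1, 1973.

[8] L. P. Hansen and T. J. Sargent, "The dimensionality of the aliasing problem in models with rational spectral densities," *Econometrica*, vol. 51, 1983.

[9] Z. Yue, J. Thunberg, L. Ljung, Y. Yuan and J. Gonçalves, "System aliasing in dynamic network reconstruction: Issues on low sampling frequencies," arXiv:1605.08590, 2016.

[10] Z. Zeng, Z. Yue, A. Mauroy, J. Gonçalves and Y. Yuan, "A sampling theorem for exact identification of continuous-time nonlinear dynamical systems," arXiv:2204.14021, 2022.

[11] M. Tyloo, R. Delabays and P. Jacquod, "Reconstructing network structures from partial measurements," arXiv:2007.16136, 2020.

[12] H. S. Shapiro and R. A. Silverman, "Alias-free sampling of random noise," *Journal of the Society for Industrial and Applied Mathematics*, vol. 8, 1960.

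[13] R. P. Boas, "The Stieltjes moment problem for functions of bounded variation," *Bulletin of the American Mathematical Society*, vol. 45, 1939.

[14] S. Sullivant, K. Talaska and J. Draisma, "Trek separation for Gaussian graphical models," *Annals of Statistics*, vol. 38, 2010.
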